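\documentclass[11pt,oneside,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\UP}{\text{UPDATE}}
\newcommand{\MLP}{\text{MLP}}
\newcommand{\ReLU}{\text{ReLU}}

\title{\textbf{k-hop graph neural networks: a proof by counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-hop graph neural network computes the representation of a node by passing messages inwards through the rings of nodes around it.
Nikolentzos, Dasoulas and Vazirgiannis stated that, for large enough $k$, it identifies triangle-freeness, connectivity and bipartiteness.
Their proof rests on injective encodings of multisets, and for connectivity it makes an additional assumption on diameters.
We give a short proof that needs neither.
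We write down a single two-layer network in which every update is a sum and every message is affine, except for one quotient.
The three claims then follow from a telescoping sum and a parity argument.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are a common tool for learning from molecules, social networks and other relational data, and it is natural to ask which properties of a graph survive in its learned representation.
Standard GNNs separate no more graphs than the Weisfeiler--Lehman test~\cite{morris,xu}.
In particular, they confuse a hexagon with two disjoint triangles, although only the former is connected, bipartite and triangle-free.
Kriege \textit{et al.}~\cite{kriege} studied failures of this kind for graph kernels.

Nikolentzos, Dasoulas and Vazirgiannis~\cite{khop} introduced $k$-hop GNNs as a remedy.
Their main theorem says that this model identifies all three properties under explicit bounds on $k$.
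Its proof, the only one we know of, adapts the injective multiset encodings of Xu \textit{et al.}~\cite{xu}.
Related later analyses concern other models.
Feng \textit{et al.}~\cite{feng} use the nodes and the edges in each ring around a root, but their root aggregates over a whole ring directly, so it obtains the ring sizes for free.
Li \textit{et al.}~\cite{li} propagate colors along a breadth-first search, away from the root.
In the model of~\cite{khop}, information moves along edges towards the root, and a node is heard once for each shortest path.
Even counting the nodes of a neighborhood therefore takes an argument.

\textbf{Present Work.}
We prove the theorem by exhibiting the modules.
Each node starts with one unit and shares all that it collects equally among its neighbors that are closer to the root, so the root receives every unit exactly once.
This device is borrowed from aggregation in sensor networks~\cite{tag}, and it also underlies load centrality~\cite{goh}.
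Our observation is that a $k$-hop GNN can carry it out, because the required number of shares is the degree of the node minus the number of messages it has received.
For odd cycles we use, as does~\cite{khop}, the textbook test that looks for an edge inside a ring~\cite[Section~3.4]{kt}.
The resulting proof has the following features:
\begin{itemize}
\item One explicit network handles all three properties. No multiset is encoded, and no module has to be injective.
\item The connectivity claim is proved in full, including a case that the original argument omits.
\end{itemize}

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:limits} reviews the original argument.
Section~\ref{sec:main} gives the network and the theorem, which is proved in the Appendix.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

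Graphs are finite, simple and undirected, and $n$ is the number of nodes of $G=(V,E)$.
Given a \textit{root} $v$, the \textit{ring} $R_d(v)$ consists of the nodes at distance exactly $d$ from $v$, so $R_0(v)=\{v\}$.
For $u\in R_d(v)$, we call its neighbors in $R_{d-1}(v)$, $R_d(v)$ and $R_{d+1}(v)$ its \textit{parents}, \textit{siblings} and \textit{children}, respectively.
It has no other neighbors, and it has a parent whenever $d\geq1$.
We write $C(v)$ for the node set of the component of $v$, and $e_1,\ldots,e_k$ for the standard basis of $\mathbb{R}^k$.

\subsection{k-hop Graph Neural Networks}

The model of~\cite{khop} is built from modules of the form
\begin{equation}\label{eq:module}
\UP(u,S)=\MLP\Bigl(\MLP_1(x_u)+\sum_{w\in S}\MLP_2(x_w)\Bigr),
\end{equation}
each with its own three multi-layer perceptrons.
We call $\MLP_2(x_w)$ the \textit{message} from $w$ to $u$.
The input features are $h_u^{(0)}$.
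Layer $t$ treats each root $v$ separately.
It sets $x_u=h_u^{(t-1)}$ for all $u$ within distance $k$ of $v$, and performs two steps for $d=k,k-1,\ldots,1$:
\begin{enumerate}
\item If $d<k$, each $u\in R_d(v)$ replaces $x_u$ by $\UP^{(t)}_{d,across}(u,\text{children of }u)$.
\item Each $u\in R_d(v)$ replaces $x_u$ by $\UP^{(t)}_{d,within}(u,\text{siblings of }u)$.
\end{enumerate}
In these two steps, an update over an empty set is skipped.
The layer ends by setting $h_v^{(t)}=\UP^{(t)}_{0,across}(v,R_1(v))$.
After $T$ layers, a differentiable and permutation invariant readout maps the vectors $h_v^{(T)}$ to the graph representation $h_G$.

\section{Limitations of the Original Argument}\label{sec:limits}

The notion of expressiveness at issue is the following~\cite{kriege,khop}.

\begin{definition}
A GNN \textit{identifies} a graph property if $h_G\neq h_{G'}$ whenever $G$ and $G'$ have the same number of nodes and exactly one of them has the property.
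\end{definition}

The proof in~\cite{khop} works with one layer.
It fixes a bound on the sizes of the aggregated multisets, encodes these multisets injectively with disjoint ranges for different modules, and appeals to universal approximation.
The root can then tell which modules have been used.
For connectivity, this reveals which rings are empty, and the proof proceeds by taking the diameter of the connected graph to exceed the smallest diameter of a component of the disconnected one.

This assumption does not follow from the hypothesis of the theorem.
Take $k=3$, and compare $K_{4,4}$ with two disjoint $4$-cycles.
Both graphs have $8$ nodes, and all components have diameter $2<k$.
Around every root the last nonempty ring is $R_2$ and no ring contains an edge, so exactly the same modules are used.
We will instead compute the size of a component and compare it with $n$.

\section{A Counting k-hop Graph Neural Network}\label{sec:main}

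\subsection{Proposed Modules}

The state of a node is $x=(p,c,a,b)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^k\times\mathbb{R}^k$.
Here $p$ will become its number of parents and $c$ is its count.
The vectors $a$ and $b$ record which rings contain a node and an edge, respectively.

The first layer only computes degrees.
Its root module is
\begin{equation}\label{eq:first}
h_v^{(1)}=(0,1,0,0)+\sum_{w\in R_1(v)}(1,0,0,0)=(\deg v,1,0,0),
\end{equation}
so its other modules and the input features play no role.
The second layer uses, for $1\leq d\leq k$,
\begin{align}
\UP^{(2)}_{d,within}(u,S)&=x_u+\sum_{w\in S}\bigl(-1,\ 0,\ 0,\ e_d\bigr),\label{eq:within}\\
\UP^{(2)}_{d-1,across}(u,S)&=x_u+\sum_{w\in S}\bigl(-1,\ c_w/p_w,\ a_w+e_d,\ b_w\bigr).\label{eq:across}
\end{align}
These have the form~\eqref{eq:module} with $\MLP$ and $\MLP_1$ equal to the identity.
It makes no difference whether empty updates are skipped, or in which order siblings are processed.

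Finally, write $h_v^{(2)}=(p_v,c_v,a_v,b_v)$ and $\chi_v=\max(1-a_{v,k},0)^2$.
The readout is
\begin{equation}\label{eq:readout}
h_G=(\alpha,\gamma,\beta)=\sum_{v\in V}\bigl(\chi_v,\ \chi_v c_v,\ b_v\bigr)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^k .
\end{equation}

\subsection{Example}

Return to the two graphs of Section~\ref{sec:limits}.
In a $4$-cycle, the node opposite the root receives no message, keeps $p=2$, and sends $1/2$ to each parent.
Both parents end with $p=1$ and $c=3/2$, so the root obtains $c=1+2\cdot 3/2=4$.
In $K_{4,4}$, each of the three nodes of $R_2$ sends $1/4$ to each parent.
The four parents end with $p=1$ and $c=7/4$, so the root obtains $c=8$.
In both cases the root has learned the size of its component.

\subsection{Expressive Power}

We can now state Theorem~2 of~\cite{khop}, with the modules specified.

\begin{theorem}\label{thm:main}
For arbitrary input features, the $k$-hop GNN given by~\eqref{eq:first}--\eqref{eq:readout} identifies
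\begin{enumerate}
\setlength\itemsep{0cm}
\item triangle-freeness, for every $k\geq1$;
\item connectivity, if $k>\delta_{min}$, the smallest diameter of a component;
\item bipartiteness, if $k\geq(l-1)/2$, where $l$ is the length of a shortest odd cycle.
\end{enumerate}
In (2), it suffices that either of the two graphs being compared satisfies the bound.
In (3), the bound refers to the graph that is not bipartite.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The formulas for the modules do not depend on $n$, and perceptrons compute them exactly.
If $\log$ and $\exp$ units are admitted, one choice of weights serves all graphs.
With ReLU units alone, one choice serves all graphs of degree at most any given $N$, and hence all graphs with at most $N$ nodes.
The encoding in~\cite{khop} requires such a bound as well.

\subsection{Number of Layers}

The theorem of~\cite{khop} asserts the existence of modules and does not prescribe the depth $T$.
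Any $T\geq2$ will do, since further layers can be taken to be the identity.
One layer suffices if the input feature is the degree, one of the initializations suggested in~\cite{khop}, padded with constants as in~\eqref{eq:first}.

Moreover, the updates of $a$ and $b$ never read $p$ or $c$.
A single affine layer, acting on $2k$ zero coordinates appended to any input features, thus gives (1) and (3).
It also detects the empty rings, which is all that the original one-layer argument for connectivity uses.
We make no claim that one layer gives (2) in general when degrees are not supplied.

\section{Conclusion}\label{sec:conclusion}

To identify the three properties, a root needs to know only which of its rings contain a node, which contain an edge, and how many nodes it has seen.
The first two facts are obtained by addition, and the third by sharing a count equally among parents.
This replaces the encoding machinery of the original proof and removes its assumption on diameters.

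\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}

We first determine what the second layer computes.

\begin{lemma}\label{lem:count}
For every root $v$, the output $h_v^{(2)}=(p_v,c_v,a_v,b_v)$ is well defined, and:
\begin{enumerate}
\setlength\itemsep{0cm}
\item[(i)] The entries of $a_v$ and $b_v$ are nonnegative integers. We have $a_{v,d}>0$ if and only if $R_d(v)\neq\varnothing$, and $b_{v,d}>0$ if and only if $R_d(v)$ contains both ends of an edge.
\item[(ii)] If $R_k(v)=\varnothing$, then $c_v=|C(v)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R_d=R_d(v)$, and let $u\in R_d$ with $1\leq d\leq k$.
The entry $p_u$ starts at $\deg u$.
It drops by one for each sibling and, if $d<k$, for each child.
When $u$ sends to its parents, $p_u$ is therefore at least their number, with equality if $d<k$.
Thus every quotient in~\eqref{eq:across} has $p_w\geq1$, and consequently $c_w\geq1$.

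(i) The vectors $a$ and $b$ start at zero and change only by addition.
A new term $e_d$ enters $a$ exactly when a node of $R_d$ sends to a parent, and enters $b$ exactly when a node of $R_d$ sends to a sibling.
Every non-root node has a parent and forwards its final $a$ and $b$ to it, so each such term reaches $v$.

(ii) Let $M_d$ be the sum of the final values of $c$ over $R_d$, so $M_k=0$.
Every node starts with $c=1$, and every $w\in R_d$ with $1\leq d<k$ sends $c_w/p_w$ to each of its $p_w$ parents.
Hence $M_{d-1}=|R_{d-1}|+M_d$ for $1\leq d\leq k$, and
\[
c_v=M_0=|R_0|+\cdots+|R_{k-1}|=|C(v)|.\qedhere
\]
\end{proof}

Next we check that the modules consist of perceptrons.
Affine maps are ReLU perceptrons because $s=\ReLU(s)-\ReLU(-s)$.
The only other map is $c/p=\exp(\log c-\log p)$, with $c,p\geq1$.
To compute it with ReLU units alone, suppose that all degrees are at most $N$.
There are then finitely many rooted $k$-hop neighborhoods labeled by degrees, so only finitely many pairs $(p,c)$ occur.
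Choose a linear form that is injective on these pairs, and interpolate $c/p$ by a piecewise linear function of that form.
This is a ReLU perceptron with one hidden layer.

It remains to read the three properties off $h_G=(\alpha,\gamma,\beta)$.

\paragraph*{Triangle-freeness}
A triangle through $v$ is the same as an edge inside $R_1(v)$.
By Lemma~\ref{lem:count}(i), $G$ is triangle-free if and only if $\beta_1=0$.

\paragraph*{Connectivity}
By Lemma~\ref{lem:count}, $\alpha$ is the number of nodes $v$ with $R_k(v)=\varnothing$, and $\gamma$ is the sum of $|C(v)|$ over these nodes.
Every term of this sum equals $n$ if $G$ is connected, and is smaller than $n$ otherwise.
Hence, provided that $\alpha>0$, the graph is connected if and only if $\gamma=n\alpha$.
Now let $G$ and $G'$ both have $n$ nodes, let $h_G=h_{G'}$, and suppose that one of them has a component of diameter less than $k$.
Any node $v$ of that component has $R_k(v)=\varnothing$, so the common value of $\alpha$ is positive.
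Thus both graphs are connected or neither is.

\paragraph*{Bipartiteness}
If $G$ is bipartite, each ring lies on one side of the bipartition, so $\beta=0$ by Lemma~\ref{lem:count}(i).
Suppose instead that $G$ has a cycle of odd length $l\leq2k+1$, and take a root $v$ on it.
The whole cycle lies within distance $k$ of $v$.
Since $l$ is odd, the parity of the distance to $v$ cannot change along every edge of the cycle.
Some edge therefore lies inside a ring $R_d(v)$ with $1\leq d\leq k$, and $\beta\neq0$. \qed

\end{document}
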